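# A short proof and a correction of the comparison theorem for preconditioned SSOR methods for the linear complementarity problem with an M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study D. Zhang's comparison theorem for two preconditioned SSOR methods for the linear complementarity problem with a nonsingular M-matrix. It asserts that $\rho(\tilde T)\le\rho(T)<1$ for a relaxation parameter $0<w<2$, where $T$ and $\tilde T$ are the matrices that bound the errors before and after preconditioning. We give a short proof for $0<w\le1$, and for $1<w<2$ under the necessary condition $\rho(T)<1$. Examples show that this condition can fail for every $w\in(1,2)$. Thus the published statement needs a correction, and our proof covers every case in which it is true. The proof rests on one entrywise inequality. It applies to any nonnegative preconditioner with unit diagonal for which the preconditioned matrix is a Z-matrix.

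*Mathematics Subject Classification.* 65F10, 90C33.

*Key words and phrases.* Linear complementarity problem, M-matrix, SSOR method, preconditioner, comparison theorem.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $f\in\mathbb R^n$. The linear complementarity problem LCP$(A,f)$ asks for a vector $x$ with

$$x\ge0,\qquad r=Ax-f\ge0,\qquad x^Tr=0. \tag{1.1}$$

We take $A$ to be a nonsingular M-matrix, as happens in many discretized free boundary problems. See [3] for the theory and [9] for a recent survey of iterative methods. We are concerned with the two projected SSOR methods of Dehghan and Hajarian [5].

For linear systems, Gunawardena et al. [7] (with all $\alpha_i=1$) and Kohno et al. [8] introduced the preconditioner

$$P=\begin{bmatrix}1&-\alpha_1a_{12}&&\\&1&\ddots&\\&&\ddots&-\alpha_{n-1}a_{n-1,n}\\&&&1\end{bmatrix}. \tag{1.2}$$

Dai et al. [4] studied the SSOR methods for LCP$(PA,Pf)$ with a general preconditioner, assuming that $PA$ is a Z-matrix. Zhang [13] treated (1.2) with $0\le\alpha_i\le1$. The main result there [13, Theorem 4.3 and Corollary 4.4] is

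$$\rho(\tilde T_m)\le\rho(T_m)<1,\qquad m=1,2, \tag{1.3}$$

where $T_m$ and $\tilde T_m$ are defined in Section 2. The range of the relaxation parameter, inherited from the lemmas used in its proof, is $0<w<2$.

In this generality (1.3) is false: there are counterexamples for every $w\in(1,2)$. We prove (1.3) for all $0<w\le1$, and for $1<w<2$ whenever $\rho(T_m)<1$. Since this last condition is part of (1.3), no true case is left out.

For $0<w\le1$, the matrix $T_1$ is an AOR iteration matrix. In that range (1.3) is therefore also a case of the comparison theorem of Wang and Song [12] for general nonnegative preconditioners; see also [10, Theorem 3.2]. This is the closest earlier result. Its proof in [10] expands the triangular parts of $PA$, constructs a positive Perron vector for irreducible $A$, and reaches reducible $A$ by perturbation. The argument in [13] has the same three stages, and also invokes a comparison theorem for weak regular splittings.

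Our proof needs none of these steps. It uses two known ideas. One is to study a relaxation method by rescaling the triangular parts of $A$, as in Stein–Rosenberg theory [11, Chapter 3] and in [10, Lemma 2.8]. The other is that $Av>0$ implies $PAv>0$, as in [13, Theorem 3.2]. The step we add, for which we know no earlier source, is to rescale $P$ in the same way as $A$ (Lemma 4.1). The comparison of spectral radii then follows from the second idea alone.

Section 2 defines the methods and expresses bounds on $\rho(T_m)$ through positive vectors. Section 3 treats convergence. Section 4, which proves the comparison theorem without using Section 3, is the core of the paper. The counterexamples are in Section 5, and Section 6 concludes.

## 2. Preliminaries

Inequalities, absolute values and positive parts $x_+$ are taken entrywise. We write $\rho$ for the spectral radius and $e=(1,\dots,1)^T$. For $v>0$, let $\|x\|_v=\max_i|x_i|/v_i$.

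**Definition.** A square matrix $X$ is a *Z-matrix* if its off-diagonal entries are nonpositive. It is an *M-matrix* if it is a nonsingular Z-matrix with $X^{-1}\ge0$. It is *semipositive* if $Xv>0$ for some $v>0$.

An M-matrix $X$ is semipositive, as $v=X^{-1}e$ shows. A semipositive Z-matrix has positive diagonal, because $x_{ii}v_i\ge(Xv)_i>0$.

**Definition.** For a square matrix $X$, let $X[s,t]$ be obtained by multiplying the entries below the diagonal by $s$ and those above the diagonal by $t$.

The following fact is standard (cf. [2, Chapter 6]).

**Lemma 2.1.** *Let $B$ be a triangular Z-matrix with unit diagonal, let $C\ge0$, and let $\lambda>0$. Then $\rho(B^{-1}C)<\lambda$ if and only if $\lambda B-C$ is semipositive.*

*Proof.* We have $B^{-1}=\sum_{k=0}^{n-1}(I-B)^k\ge I$, so $T=B^{-1}C\ge0$. If $v>0$ and $(\lambda B-C)v>0$, then $Tv<\lambda v$, and hence $\rho(T)\le\|T\|_v<\lambda$. Conversely, if $\rho(T)<\lambda$, then $v=\sum_{k\ge0}\lambda^{-k-1}T^kB^{-1}e$ is positive and $(\lambda B-C)v=e$. □

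Let $A=D-L-U$ be a Z-matrix with positive diagonal part $D$, where $L\ge0$ and $U\ge0$ are strictly lower and strictly upper triangular. Throughout the paper,

$$0<w<2,\qquad \theta=w(2-w)\in(0,1],\qquad K_1=L,\qquad K_2=U.$$

**Method 2.2** (SSOR [5]). *Fix $m\in\{1,2\}$ and $z^0\in\mathbb R^n$. For $k\ge0$, compute by substitution*

$$z^{k+1}=\Big(z^k-D^{-1}\big[-wK_mz^{k+1}+(\theta A+wK_m)z^k-\theta f\big]\Big)_+. \tag{2.1}$$

As in [13], put

$$B_m=I-wD^{-1}K_m,\qquad C_m=\big|I-D^{-1}(\theta A+wK_m)\big|,\qquad T_m=B_m^{-1}C_m.$$

The two iterations are numbered in the opposite order in [13]. This is immaterial, since we treat both.

**Lemma 2.3.** *Let $A$ be a Z-matrix with positive diagonal. Then $\rho(T_m)\ge1-\theta$. For $\lambda>1-\theta$, put*

$$\delta=\lambda-1+\theta,\qquad s=\frac{w(\lambda+|1-w|)}{\delta},\qquad t=\frac{\theta}{\delta}. \tag{2.2}$$

*Then $\rho(T_1)<\lambda$ if and only if $A[s,t]$ is semipositive, and $\rho(T_2)<\lambda$ if and only if $A[t,s]$ is semipositive. If also $\lambda\le1$, then $s,t\ge1$.*

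*Proof.* Since $\theta-w=w(1-w)$, we have $C_1=(1-\theta)I+D^{-1}(w|1-w|L+\theta U)$. Hence, for every $\lambda>0$,

$$D(\lambda B_1-C_1)=(\lambda-1+\theta)D-w(\lambda+|1-w|)L-\theta U.$$

By Lemma 2.1, this Z-matrix is semipositive exactly when $\lambda>\rho(T_1)$. Its diagonal is then positive, so $\rho(T_1)\ge1-\theta$. For $\lambda>1-\theta$ it equals $\delta A[s,t]$, which gives the criterion for $T_1$. For $T_2$, exchange $L$ and $U$.

Now let $\lambda\le1$. Then $\delta\le\theta$, so $t\ge1$. If $w\le1$, then $\delta(s-1)=(1-w)(1-\lambda)\ge0$. If $w\ge1$, then $\delta s\ge\lambda\ge\delta$. □

We make the following assumption on the preconditioner.

**(H)** $A$ is an M-matrix, $P\ge0$ has unit diagonal, and $\tilde A=PA$ is a Z-matrix.

This includes the setting of [13], where $P$ is given by (1.2) with $0\le\alpha_i\le1$ and $PA$ is assumed to be a Z-matrix. With the normalization $a_{ii}=1$ the latter is automatic, because $\tilde a_{i,i+1}=(1-\alpha_i)a_{i,i+1}$ and $\tilde a_{ij}\le a_{ij}$ for $j\ne i+1$.

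Under (H), $\tilde A(A^{-1}e)=Pe>0$. So $\tilde A$ is a semipositive Z-matrix, its diagonal is positive, and Lemma 2.3 applies to it.

**Method 2.4** (PSSOR [4, 13]). *Apply Method 2.2 to $\tilde A=PA=\tilde D-\tilde L-\tilde U$ and $\tilde f=Pf$.*

We write $\tilde T_m$ for the matrix $T_m$ formed from $\tilde A$.

## 3. Convergence analysis for the PSSOR methods

This section explains what $\tilde T_m$ measures. The arguments are known: the first follows [13, Theorem 3.1], and the second is Ahn's estimate [1]. Preconditioning may change the solution of an LCP [6], so we assume that

$$f_j\ge0\quad\text{whenever column $j$ of $P-I$ is nonzero.} \tag{3.1}$$

For (1.2), this follows from the condition $f_{i+1}>0$ of [13], imposed for each $i$ with $\alpha_ia_{i,i+1}\ne0$.

**Theorem 3.1.** *Under* (H) *and* (3.1)*, the problems* LCP$(A,f)$ *and* LCP$(\tilde A,\tilde f)$ *have the same unique solution $x^*$.*

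*Proof.* For any fixed $c>0$, problem (1.1) is equivalent to

$$x=\big(x-cD^{-1}(Ax-f)\big)_+. \tag{3.2}$$

For $c=1$, the right side is $(Jx+D^{-1}f)_+$, where $J=D^{-1}(L+U)\ge0$. With $v=A^{-1}e$ we have $Jv<v$. Since $|y_+-z_+|\le|y-z|$, this map is a contraction in $\|\cdot\|_v$. So (1.1) has a unique solution $x^*$. The same argument applies to LCP$(\tilde A,\tilde f)$, because $\tilde Av>0$.

Let $r=Ax^*-f$ and suppose that $f_j\ge0$. If $x_j^*>0$, then $r_j=0$. If $x_j^*=0$, then $0\le r_j\le-f_j\le0$. Thus (3.1) gives $\tilde Ax^*-\tilde f=Pr=r$, and $x^*$ solves LCP$(\tilde A,\tilde f)$. □

**Theorem 3.2.** *Under* (H) *and* (3.1)*, the iterates of Method 2.4 satisfy*

$$|z^k-x^*|\le\tilde T_m^{\,k}\,|z^0-x^*|.$$

*In particular, if $\rho(\tilde T_m)<1$, they converge to $x^*$ for every $z^0$.*

*Proof.* By Theorem 3.1 and (3.2), applied to $\tilde A,\tilde f$ with $c=\theta$, the constant sequence $x^*$ satisfies the recursion of Method 2.4. Subtracting the two recursions and using $|y_+-z_+|\le|y-z|$ gives

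$$|z^{k+1}-x^*|\le w\tilde D^{-1}\tilde K_m|z^{k+1}-x^*|+\tilde C_m|z^k-x^*|.$$

Move the first term on the right to the left side and multiply by $\tilde B_m^{-1}\ge0$. □

## 4. Comparison results

The comparison theorem follows from one inequality.

**Lemma 4.1.** *If $A$ is a Z-matrix, $P\ge0$ and $s,t\ge1$, then*

$$(PA)[s,t]\ \ge\ P[s,t]\,A[s,t].$$

*Proof.* Let $c_{ij}$ be $s$, $1$ or $t$ according as $i>j$, $i=j$ or $i<j$. Then $c_{ij}\le c_{ik}c_{kj}$ for all $k$. Indeed, all these numbers are at least $1$, and $i>j$ forces $i>k$ or $k>j$, and similarly for $i<j$. The $(i,j)$ entry of the left side minus the right side is

$$\sum_k(c_{ik}c_{kj}-c_{ij})\,p_{ik}\,(-a_{kj}).$$

The term with $k=j$ is zero, and every other term is a product of three nonnegative factors. □

**Theorem 4.2.** *Assume* (H)*, and let $m\in\{1,2\}$. If $0<w\le1$, or if $1<w<2$ and $\rho(T_m)<1$, then*

$$\rho(\tilde T_m)\le\rho(T_m)<1.$$

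*Proof.* If $w\le1$, then $\lambda=1$ gives $s=t=1$ in (2.2). Since $A$ is semipositive, Lemma 2.3 yields $\rho(T_m)<1$. So this bound holds in both cases.

Let $m=1$, and take any $\lambda$ with $\rho(T_1)<\lambda\le1$. By Lemma 2.3, we have $\lambda>1-\theta$ and $s,t\ge1$, and there is a vector $v>0$ with $A[s,t]v>0$. Since $P[s,t]\ge I$, Lemma 4.1 gives

$$\tilde A[s,t]\,v\ \ge\ P[s,t]\,A[s,t]\,v\ >\ 0.$$

Lemma 2.3, applied to $\tilde A$, now gives $\rho(\tilde T_1)<\lambda$. As $\lambda\in(\rho(T_1),1]$ was arbitrary, $\rho(\tilde T_1)\le\rho(T_1)$. For $m=2$, exchange $s$ and $t$. □

The condition for $w>1$ can be read directly from $A$.

**Corollary 4.3.** *Assume* (H)*. For $1<w<2$, put $\kappa=w/(2-w)$. Then* (1.3) *holds for $m=1$ if and only if $A[\kappa,1]$ is semipositive, and for $m=2$ if and only if $A[1,\kappa]$ is semipositive.*

*In particular,* (1.3) *holds for both methods when*

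$$0<w<\frac{2}{1+\rho(J)},\qquad J=D^{-1}(L+U).$$

*In this range, if* (3.1) *holds, both PSSOR methods converge to $x^*$ from every initial vector.*

*Proof.* For $w>1$ and $\lambda=1$, (2.2) gives $(s,t)=(\kappa,1)$. The equivalences follow from Lemma 2.3 and Theorem 4.2.

If $1<w<2/(1+\rho(J))$, then $\rho(\kappa J)<1$. By Lemma 2.1, $A[\kappa,\kappa]=D(I-\kappa J)$ is semipositive. So are the entrywise larger matrices $A[\kappa,1]$ and $A[1,\kappa]$. The case $w\le1$ is in Theorem 4.2, and convergence follows from Theorem 3.2. □

## 5. Numerical examples

The following exact examples show that a restriction is needed for $w>1$. In each of them, $I-A\ge0$ and some power of $I-A$ equals $cI$ with $0<c<1$. Hence $A^{-1}=\sum_{k\ge0}(I-A)^k\ge0$, and $A$ is an M-matrix. We keep the notation $\kappa=w/(2-w)$.

**Example 5.1** (the bound $\rho(T_m)<1$ fails). Fix any $w\in(1,2)$, and let

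$$A=\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\qquad \kappa^{-1/2}\le a<1.$$

If $v>0$ and $A[\kappa,1]v>0$, then $v_1>av_2>\kappa a^2v_1\ge v_1$, which is impossible. So $\rho(T_1)\ge1$ by Lemma 2.3, and by symmetry $\rho(T_2)\ge1$. Thus (1.3) fails for every choice of $P$.

For instance, $w=3/2$ and $a=5/6$ give

$$T_1=\begin{pmatrix}1/4&5/8\\15/16&33/32\end{pmatrix},\qquad T_1\begin{pmatrix}1\\2\end{pmatrix}=\frac32\begin{pmatrix}1\\2\end{pmatrix}.$$

**Example 5.2** (the comparison is reversed). Fix any $w\in(1,2)$ and $1/\kappa<a<1$. Take (1.2) with $\alpha_1=1$ and $\alpha_2=0$, and

$$A=\begin{pmatrix}1&-1&0\\0&1&-1\\-a&0&1\end{pmatrix},\qquad\text{so that}\qquad \tilde A=\begin{pmatrix}1&0&-1\\0&1&-1\\-a&0&1\end{pmatrix}.$$

For $s,t>0$, the inequality $A[s,t]v>0$ reads $v_1>tv_2$, $v_2>tv_3$, $v_3>asv_1$. Hence $A[s,t]$ is semipositive exactly when $ast^2<1$. Likewise, $\tilde A[s,t]$ is semipositive exactly when $ast<1$.

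Let $s,t$ depend on $\lambda$ as in (2.2). The product $ast$ equals $a\kappa>1$ at $\lambda=1$ and tends to $0$ as $\lambda\to\infty$. Choose $\lambda>1$ with $ast=1$. Then $ast^2=t<1$, and Lemma 2.3 gives

$$\rho(T_1)<\lambda\le\rho(\tilde T_1).$$

The $(1,2)$ entries also show that the inequality $D^{-1}U\le\tilde D^{-1}\tilde U$, stated in [13, Lemma 4.1], can fail. The argument given there for $T_1$ therefore does not carry over to $T_2$, even for $w\le1$.

**Example 5.3** (the iterations do not converge). Let $w=3/2$, so that $\theta=3/4$, and let

$$A=\begin{pmatrix}1&0&-1&0\\0&1&0&-1\\0&-25/27&1&0\\-25/27&0&0&1\end{pmatrix},\qquad f=e.$$

The solution is $x^*=(27,27,26,26)^T$, with $Ax^*=f$. The superdiagonal of $A$ vanishes, so (1.2) gives $P=I$ for all $\alpha_i$, and Methods 2.2 and 2.4 coincide. The vectors

$$y_1=(3,-3,-5,5)^T,\qquad y_2=(9,-9,5,-5)^T$$

satisfy $(3K_m+\tfrac34A)y_m=2y_m$. Substitute $z^k=x^*\pm y_m$ and $z^{k+1}=x^*\mp y_m$ in (2.1). The vector to be projected is

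$$x^*\pm\big(y_m-(3K_m+\tfrac34A)y_m\big)=x^*\mp y_m>0,$$

so (2.1) holds. Starting from $x^*+y_m$, the iterates therefore alternate between $x^*+y_m$ and $x^*-y_m$. Hence the convergence statements [13, Lemma 2.10 and Theorem 3.3] also do not hold on the whole interval $0<w<2$.

## 6. Concluding remarks

For $1-\theta<\lambda\le1$, the bound $\rho(T_m)<\lambda$ is certified by a positive vector. Lemma 4.1 shows that, under (H), the same vector certifies $\rho(\tilde T_m)<\lambda$. This proves the comparison theorem of [13] for both methods, with no distinction between reducible and irreducible matrices. No further hypothesis is needed for $0<w\le1$. For $1<w<2$, the conclusion holds exactly under the condition of Corollary 4.3.

As in [13], the quantities compared are the spectral radii of the matrices that bound the errors. We make no claim about the number of projected iterations needed for a particular $f$ and $z^0$.
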